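# THE PRICE OF COMMON DESCENT: NEARLY TIGHT QUERY COMPLEXITY OF DETERMINISTIC DESCENT METHODS FOR VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider $m\ge2$ possibly nonconvex objectives that have $L$-Lipschitz gradients and start within $\Delta$ of their infima, and put $N=L\Delta/\varepsilon^2$. A weighted-sum scalarization reaches an $\varepsilon$-critical point with $O(N)$ gradients, but it may worsen some objectives. Steepest descent and conjugate gradient (CG) techniques never worsen any objective, and they use $m$ gradients per iteration. We determine how much of this overhead is necessary. We study deterministic methods whose iterates never increase an objective, which request gradients of weighted sums only at the current iterate, and which may request values and directional derivatives anywhere. For $N$ above an absolute constant, their dimension-free worst-case number of queries is $N\min\{m^{2/5},N^{1/3}\}$, up to powers of $\ln m$. The upper bound is attained, given $L$, $\Delta$ and $\varepsilon$, by a method that has sufficient descent without line search. The lower bound holds in high dimension, even with unlimited memory and arithmetic.

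**MSC:** 90C29; 90C60; 90C26; 90C52

**Keywords:** Vector optimization; sufficient descent condition; oracle complexity; lower bound

## 1. Introduction

Descent techniques for vector optimization problems (VOPs), including the conjugate gradient (CG) techniques, guarantee that no step makes any objective worse. This paper determines what that guarantee costs.

We consider the problem

$$\text{Minimize}_Q\ F(z),\quad z\in\mathbb R^n, \tag{1.1}$$

where $F=(f_1,\dots,f_m)$ is continuously differentiable with Jacobian $JF$, $m\ge2$, and $Q=\mathbb R^m_+$. Thus $\preccurlyeq_Q$ is the componentwise order. Put

$$\psi(z,d):=\max_i\langle\nabla f_i(z),d\rangle,\qquad u(z):=\operatorname*{argmin}_d\Big\{\psi(z,d)+\tfrac12\|d\|^2\Big\}.$$

**Definition 1.1.** A point $z$ is *$\varepsilon$-critical* if $\|u(z)\|\le\varepsilon$. A direction $d$ satisfies the *sufficient descent condition* (SDC) with constant $c>0$ if $\psi(z,d)\le c\,\psi(z,u(z))$.

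A CG technique takes steps $z_{k+1}=z_k+\alpha_kd_k$ with $d_k=\eta_ku(z_k)+\beta_kd_{k-1}$, and it computes all $m$ gradients to obtain $u(z_k)$. A weighted-sum method needs only one product $JF(z_k)^Tp$ per step. By automatic differentiation, a product with $JF$ or $JF^T$ costs a small multiple of one evaluation of $F$, whatever $m$ is [7]. We therefore count such products.

**Definition 1.2.** A *descent method* starts at $z_1=0$ and knows $F(0)$. It performs a sequence of the following operations, each chosen deterministically from the earlier answers.

- *Forward query:* choose any $z,d\in\mathbb R^n$ and receive $F(z)$ and $JF(z)d$.
- *Reverse query:* choose any $p\in\mathbb R^m$ and receive $JF(z_k)^Tp$, where $z_k$ is the current iterate.
- *Move:* take as $z_{k+1}$ a point already used in a forward query, subject to $F(z_{k+1})\preccurlyeq_QF(z_k)$.

Memory and arithmetic are not counted.

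Armijo and Wolfe line searches consist of forward queries. The definition therefore covers steepest descent, CG and quasi-Newton techniques with these line searches.

Fliege and Svaiter [5] introduced multiobjective steepest descent, and Lucambio Pérez and Prudente [12] introduced the vector CG techniques. Yahaya, Arzuka and Isyaku [17] modified three of the CG directions in order to make sufficient descent independent of the line search. They proposed these techniques as an alternative to scalarization, but found that the modification did not reduce the number of function and gradient evaluations. Further descent and convergence results are in [2, 13]. All these techniques use the full Jacobian.

With $N=L\Delta/\varepsilon^2$ as in the abstract, steepest descent needs $O(N)$ iterations [6], hence $O(mN)$ queries. Gradient descent on a fixed weighted sum needs only $O(N)$ queries, but it is not a descent method in the above sense. The methods of [11, 15] use a bounded number of gradients per iteration, without guaranteeing that each step lowers every objective. The scalar lower bound of order $N$ [3] and the multiobjective lower bounds of Sampaio [16] do not grow with $m$.

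The closest results concern one direction subproblem in isolation. For a matrix game between a ball and a simplex, with rows of norm at most one and accuracy $\delta$, Kornowski and Shamir [10] proved that deterministic algorithms need about $\delta^{-2/3}$ products. Karmarkar, O'Carroll and Sidford [9], building on [8], matched this up to logarithms. Using either their solver or the full Jacobian in every iteration gives about $N\min\{m,N^{1/3}\}$ queries. These results leave open how much can be saved by carrying information from one iteration to the next, as CG techniques aim to do.

Motivated by the evaluation counts in [17], we settle this question up to logarithms. Let

$$N:=\frac{L\Delta}{\varepsilon^2},\qquad M:=\min\{m^{2/5},N^{1/3}\}. \tag{1.2}$$

Under Assumptions 1 and 2 below, and for $N$ above an absolute constant, we prove that the best dimension-free bound on the number of queries a descent method needs to reach an $\varepsilon$-critical point lies between

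$$c\,\frac{NM}{\ln^{7/5}(2M)}\qquad\text{and}\qquad C\,NM\ln^{5/3}m, \tag{1.3}$$

with absolute constants $c,C>0$. Up to logarithms, common descent at high accuracy thus costs a factor $m^{2/5}$ more than scalarization. When $m\ge N^{5/6}$, it raises the order $\varepsilon^{-2}$ to $\varepsilon^{-8/3}$. The branch $N^{4/3}$ of the upper bound also follows from [9], up to logarithms. The contributions here are the branch $Nm^{2/5}$ and the lower bound in both ranges.

Section 2 contains three auxiliary lemmas. Section 3 gives the method and the upper bound, Section 4 proves the lower bound, and Section 5 discusses the scope of the results.

## 2. Preliminaries

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^n$ and $\Sigma$ the unit simplex of $\mathbb R^m$. Square roots and maxima of vectors are taken componentwise. All constants hidden in $O(\cdot)$ are absolute. The first lemma is the standard dual description of $u$; see [5, 13].

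**Lemma 2.1.** *For every $z$, we have $\psi(z,u(z))=-\|u(z)\|^2$ and*

$$\|u(z)\|=\min_{p\in\Sigma}\|JF(z)^Tp\|=-\min_{d\in\mathbb B}\psi(z,d).$$

Define

$$\omega(d,p):=\|d\|^2+\sum_ip_i\ln p_i,\qquad \Lambda:=2+2\ln m.$$**Lemma 2.2.** *Let $Z_1\supset\dots\supset Z_{K+1}$ be nonempty closed convex subsets of $\mathbb B\times\Sigma$, and let $(d^j,p^j)$ minimize $\omega$ on $Z_j$. Then:*

*(a) for any indices $j_0<j_1<\cdots$,*

$$\sum_l\Big(\|d^{j_{l+1}}-d^{j_l}\|^2+\big\|\sqrt{p^{j_{l+1}}}-\sqrt{p^{j_l}}\big\|^2\Big)\le\Lambda;$$

*(b) $\big\|\max_j\sqrt{p^j}\big\|\le1+(1+\log_2K)\sqrt\Lambda$.*

*Proof.* The inequality $(1+x)\ln(1+x)+(1-x)\ln(1-x)\ge x^2$ on $[-1,1]$ gives, for $a,b\ge0$ not both zero,

$$\frac{a\ln a+b\ln b}2-\frac{a+b}2\ln\frac{a+b}2\ge\frac{(a-b)^2}{4(a+b)}\ge\frac{(\sqrt a-\sqrt b)^2}4 .$$

For $i<j$, the midpoint of $(d^i,p^i)$ and $(d^j,p^j)$ lies in $Z_i$. By minimality,

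$$\|d^j-d^i\|^2+\big\|\sqrt{p^j}-\sqrt{p^i}\big\|^2\le2\big(\omega(d^j,p^j)-\omega(d^i,p^i)\big).$$

Since $-\ln m\le\omega\le1$, part (a) follows by telescoping.

For (b) we use the Rademacher–Menshov argument. For integers $0\le l\le\log_2K$, define $s^l\in\mathbb R^m_+$ by

$$(s^l_i)^2=\sum_{b\ge0:\ (b+1)2^l\le K}\Big(\sqrt{p_i^{1+(b+1)2^l}}-\sqrt{p_i^{1+b2^l}}\Big)^2 .$$

By (a), $\|s^l\|\le\sqrt\Lambda$. The binary expansion of $j-1$ shows that $\sqrt{p^j}\le\sqrt{p^1}+\sum_ls^l$. ∎

The next lemma will be used to hide new constraints from all earlier reverse queries.

**Lemma 2.3.** *Let $\mu\ge2$ and $H$ be positive integers with $H(4+3\log_2\mu)\le\mu$. Suppose that $q_1,\dots,q_H\in\mathbb R^\mu$ are presented one at a time. After seeing $q_r$, one can choose $v_r\in\mathbb R^\mu$ and an index $i_r$ so that:*

*(a) $v_r$ is orthogonal to $q_1,\dots,q_r,v_1,\dots,v_{r-1}$, and $\|v_r\|^2\le2$;*

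*(b) $(v_r)_{i_r}=1$, and $(v_{r'})_{i_r}=0$ for every $r'\ne r$.*

*Proof.* We maintain a matrix $P$ with $\mu$ rows and orthonormal columns, together with a set $D$ of row indices. Initially $P$ has no columns and $D=\emptyset$. Let $P_i^T$ be row $i$, and put

$$G=\sum_{i\in D}P_iP_i^T,\qquad V=\det G .$$

Initially $V=1$, and $V\le1$ throughout.

First, we can append a column to $P$ while adding at most one index to $D$ and dividing $V$ by at most $\mu$. Indeed, let $P'$ and $G'$ be the matrices after the column is appended. Then

$$\sum_{i=1}^\mu P_i'^T\operatorname{adj}(G')P_i'=\operatorname{tr}\operatorname{adj}(G')\ge V,$$

because $V$ is one of the nonnegative diagonal entries of $\operatorname{adj}(G')$. Choose $i$ whose term is at least $V/\mu$, and recall that

$$\det(G'\pm P_i'P_i'^T)=\det G'\pm P_i'^T\operatorname{adj}(G')P_i'.$$

The determinant belonging to $D\cup\{i\}$ is then at least $V/\mu$. For $i\notin D$ this follows from the plus sign. For $i\in D$ it follows from the minus sign and positive semidefiniteness.

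In round $r$, append at most three columns so that the range of $P$ contains $q_r$ and, if $r>1$, also $v_{r-1}$ and the coordinate vector $e_{i_{r-1}}$. Pick any $i\notin D$. If $P_i^TG^{-1}P_i>1$, add $i$ to $D$, which more than doubles $V$, and pick again. Otherwise set

$$i_r=i,\qquad v_r=e_i-\sum_{l\in D}(P_l^TG^{-1}P_i)e_l,$$

and then add $i$ to $D$.

We have $P^Tv_r=0$ and $\|v_r\|^2=1+P_i^TG^{-1}P_i\le2$, which gives (a). Earlier vectors are supported in a set that excludes $i_r$, and later vectors are orthogonal to $e_{i_r}$. This gives (b).

At most $3H$ columns are appended, so there are at most $3H\log_2\mu$ doublings. Whenever an index must be picked, $|D|\le3H+3H\log_2\mu+H-1<\mu$. Hence an index is available. ∎

## 3. Convergence analysis

We work under the following assumptions, with $N\ge1$ and $M$ given by (1.2).

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^n$.

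**Assumption 2.** Every objective satisfies $f_i(0)-\inf f_i\le\Delta$.

We first compute a direction from products with a matrix $A$, given an explicitly known approximation $\bar A$. Put $E=A-\bar A$. The procedure is a level method in the spirit of [1]. The principle that every step either makes progress or uncovers a substantial part of the matrix is due to [8, 9]. We give a self-contained version whose cost depends on $E$ alone, however large $\bar A$ may be.

---

**Algorithm 1: Search direction**

**Step 0:** Take $\delta>0$ and an integer $K\ge1$. Set $r=\sqrt{2\Lambda/K}$, $Z_1=\mathbb B\times\Sigma$ and $j\leftarrow1$.

**Step 1:** Let $(d^j,p^j)$ minimize $\omega$ on $Z_j$. Compute $Ad^j$ and $A^Tp^j$. Let $\Pi_j$ be the orthogonal projector onto $\operatorname{span}\{d^1,\dots,d^j,\tilde d^1,\dots,\tilde d^{j-1}\}$.

**Step 2:** Find a saddle point $(\tilde d^j,\tilde p^j)$, minimizing in $d$ and maximizing in $p$, of

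$$g_j(d,p):=p^TAd-(p-p^j)^TE(I-\Pi_j)d$$

on the set

$$\mathcal T_j:=\big\{(d,p)\in\mathbb B\times\Sigma:\ \|d-d^j\|\le r,\ \|\sqrt p-\sqrt{p^j}\|\le r\big\}.$$

**Step 3:** Compute $A\tilde d^j$ and $A^T\tilde p^j$, and set

$$Z_{j+1}:=\{(d,p)\in Z_j:\ p^TA\tilde d^j-(\tilde p^j)^TAd\ge\delta\}.$$

**Step 4:** If $Z_{j+1}\ne\emptyset$, set $j\leftarrow j+1$ and go to Step 1. Otherwise return a convex combination $(\bar d,\bar p)$ of the pairs $(\tilde d^l,\tilde p^l)$, $l\le j$, such that

$$\max_i(A\bar d)_i+\|A^T\bar p\|\le\delta. \tag{3.1}$$

---

**Remark 3.1.**

- Step 2 needs no further products, since $g_j(d,p)=p^T(\bar A+E\Pi_j)d+(p^j)^TE(I-\Pi_j)d$.
- The set $\mathcal T_j$ is a product of compact convex sets, so the saddle point exists.
- If $Z_{j+1}=\emptyset$, then $\max_{(d,p)\in\mathbb B\times\Sigma}\min_{l\le j}\{p^TA\tilde d^l-(\tilde p^l)^TAd\}<\delta$. The minimax theorem gives weights satisfying (3.1), and these depend only on products already computed.

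**Lemma 3.2.** *Suppose that every row of $E$ has norm at most $\varrho\delta$, and that*

$$K^3>128\,\Lambda^3\varrho^2(4+\log_2K)^2 . \tag{3.2}$$

*Then Algorithm 1 stops after at most $4K$ products.*

*Proof.* Suppose, to the contrary, that $Z_{K+1}\ne\emptyset$. Call $j\le K$ *short* if $(d^{j+1},p^{j+1})\in\mathcal T_j$. By Lemma 2.2(a), at most $\Lambda/r^2=K/2$ indices are not short.

Let $\pi$ be the componentwise maximum of the vectors $\sqrt{p^j}$, $j\le K+1$, and $\sqrt{\tilde p^j}$, $j\le K$. Lemma 2.2(b) and the definition of $\mathcal T_j$ give

$$\|\pi\|\le1+(1+\log_2K)\sqrt\Lambda+r\sqrt K\le(4+\log_2K)\sqrt\Lambda. \tag{3.3}$$

Let $E_i^T$ be row $i$ of $E$, and put $a_{ij}=\|(\Pi_{j+1}-\Pi_j)E_i\|$. The ranges of the $\Pi_j$ increase, so $\sum_ja_{ij}^2\le\varrho^2\delta^2$.

Let $j$ be short. The saddle point property gives $g_j(\tilde d^j,p^{j+1})\le g_j(d^{j+1},\tilde p^j)$. Since $(d^{j+1},p^{j+1})\in Z_{j+1}$ and $(I-\Pi_j)d^j=0$, we obtain

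$$\delta\le(p^{j+1}-p^j)^TE(I-\Pi_j)(\tilde d^j-d^j)-(\tilde p^j-p^j)^TE(I-\Pi_j)(d^{j+1}-d^j).$$

Both differences of directions lie in the range of $\Pi_{j+1}$ and have norm at most $r$. After multiplication by $E(I-\Pi_j)$, their $i$-th entries are therefore at most $ra_{ij}$ in absolute value. Moreover,

$$|p_i-p_i^j|\le2\pi_i\Big|\sqrt{p_i}-\sqrt{p_i^j}\Big|\qquad\text{for }p\in\{p^{j+1},\tilde p^j\}.$$

The Cauchy–Schwarz inequality yields $\delta\le4r^2\big(\sum_i\pi_i^2a_{ij}^2\big)^{1/2}$. Squaring and summing over the short indices, we get

$$K/2\le16r^4\varrho^2\|\pi\|^2 .$$

With $r^2=2\Lambda/K$ and (3.3), this contradicts (3.2). ∎

The outer method recomputes the Jacobian only occasionally, as is done for Hessians in [4].

---

**Algorithm 2: Descent scheme**

**Step 0:** Set $z_1=0$, $\bar A=0$, $\delta=\varepsilon/2$ and $k\leftarrow1$. Let $K$ be the least positive integer satisfying (3.2) with $\varrho=3M^{3/2}$.

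**Step 1:** If $m^{2/5}\le N^{1/3}$ and $k-1$ is a multiple of $\lceil m^{3/5}\rceil$, set $\bar A=JF(z_k)$, using $m$ reverse queries.

**Step 2:** Apply Algorithm 1 to $A=JF(z_k)$, and put $\gamma_k=\|A^T\bar p\|$. If $\gamma_k\le\varepsilon$, then STOP.

**Step 3:** Set $d_k=\gamma_k\bar d$, $\alpha_k=\varepsilon/(2L\gamma_k)$ and $z_{k+1}=z_k+\alpha_kd_k$. Set $k\leftarrow k+1$ and go to Step 1.

---

**Theorem 3.3.** *Suppose that Assumptions 1 and 2 hold, $m\ge2$ and $N\ge1$. Then every direction of Algorithm 2 satisfies the SDC with constant $1/2$, and every step lowers every objective by at least $\varepsilon^2/(8L)$. The algorithm stops at an $\varepsilon$-critical point after $O(NM\ln^{5/3}m)$ forward and reverse queries in total.*

*Proof.* Assume inductively that the earlier steps lowered all objectives. Each step has length at most $\delta/L$.

If $m^{2/5}\le N^{1/3}$, then $\bar A$ was computed at most $m^{3/5}$ steps ago. The rows of $A-\bar A$ therefore have norm at most $M^{3/2}\delta$. Otherwise $\bar A=0$, and

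$$\|\nabla f_i(z_k)\|^2\le2L\big(f_i(z_k)-\inf f_i\big)\le2L\Delta=8M^3\delta^2 .$$

Thus Lemma 3.2 applies in both cases.

By Lemma 2.1, $\gamma_k\ge\|u(z_k)\|$, so the stopping test is valid. If $\gamma_k>\varepsilon$, then (3.1) gives $\psi(z_k,\bar d)\le-\gamma_k/2$. Hence

$$\psi(z_k,d_k)\le-\tfrac12\gamma_k^2\le\tfrac12\psi(z_k,u(z_k)),\qquad f_i(z_{k+1})\le f_i(z_k)-\frac{\varepsilon^2}{4L}+\frac{\varepsilon^2}{8L}.$$

Consequently there are at most $8N$ steps.

Since $M\le m$, we have $K=O(M\ln^{5/3}m)$. Steps 2 and 3 cost at most $(8N+1)(4K+1)$ queries, counting one for each move. Step 1 is used only if $m\le N^{5/6}$, and it then costs at most $m+8Nm^{2/5}=O(NM)$ queries. ∎

## 4. Lower complexity bound

**Theorem 4.1.** *There are absolute constants $c,N_0>0$ with the following property. Let $m\ge2$, $N\ge N_0$ and $n\ge NM/c$. For every descent method in $\mathbb R^n$, in the sense of Definition 1.2, there is a map $F$ satisfying Assumptions 1 and 2 on which no iterate is $\varepsilon$-critical as long as the method has made at most $n/4$ forward queries and at most*

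$$c\,NM/\ln^{7/5}(2M)$$

*reverse queries.*

We use the classical device of a resisting oracle with hidden coordinates [3, 14]. The method must pass through many stages in order. A short stage allows only a bounded decrease, and it hides $T$ constraints with gradients of size $T^{3/2}$. This is the scaling found for a single game in [10].

Each constraint uses up objectives, so these must be recycled. Smoothness allows the old gradients to be removed over a distance of about $T^{3/2}$, and so we recycle after about $T^{3/2}$ short stages. This leads to $m\approx T^{5/2}$. The main difficulty is to remove the old gradients without creating a critical point that the method can reach. We do this gradually, recentering at the method's own iterates.

**Stages.** Fix integers $T\ge6$, $\nu\ge1$ and $2\le\mu\le m/2$. Put

$$\theta=2^{-9},\qquad\ell=\lceil2T^{3/2}\rceil,\qquad R=\ell/\theta^2,$$

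and assume that

$$\ell T(4+3\log_2\mu)\le\mu. \tag{4.1}$$

Let $P=O(\ln\ell)$ be the least positive integer with $(1-\theta)^P\le\theta/(6R)$.

There are $\nu$ *epochs*. Each consists of one *long* stage, then $\ell$ *short* stages, then $P+1$ further long stages. Number all stages $s=1,\dots,S$. Put $\ell_s=\ell$ for long stages and $\ell_s=2$ for short stages.

Stage $s$ has a coordinate $x_s$. A short stage also has coordinates $y_s=(y_{s,1},\dots,y_{s,T})$, and we write $y_{s,0}:=x_s/\sqrt T$. Let $w=(x,y)$ collect all the coordinates, and let $w^{(j)}$ collect those of the short stages of epoch $j$.

The coordinates of the long stages are also denoted, in order, by $t=(t_1,t_2,\dots)$, with $t_k:=0$ beyond the last one. Let $j(k)$ be the epoch of the $k$-th long stage. Put $a_0=0$, and let the numbers $a_k$ run through

$$1,\quad1-\theta,\quad\dots,\quad(1-\theta)^P,\quad0$$

along the long stages of each epoch.

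**The common part of the objectives.** Define

$$\kappa_s(\xi):=\begin{cases}\ell_s-1-\xi|\xi|/2,&\xi\le1,\\ \ell_s-\xi-1/2,&1\le\xi\le\ell_s-1,\\ (\xi-\ell_s)^2/2,&\xi\ge\ell_s-1.\end{cases}$$

Then $\kappa_s'$ is $1$-Lipschitz, and a check of the three cases gives

$$(\xi-\ell_s)^2\le4\ell_s\kappa_s(\xi). \tag{4.2}$$

Put

$$\rho:=(\|y\|-R)_+,\qquad D_s:=\rho^2+\sum_{i<s}(x_i-\ell_i)^2+x_s^2 .$$

The *gates* $\Gamma_s:=\{w:D_s<1\}$ are pairwise disjoint. Set $\Gamma_{S+1}=\emptyset$ and

$$h(w):=\sum_s\kappa_s(x_s)+\frac{\rho^2}2-\frac18\sum_sx_s(1-D_s)_+^2 .$$

**Lemma 4.2.** *The function $h$ has the following properties.*

*(a) $\nabla h$ is $O(1)$-Lipschitz, $h\ge-1/8$, and $h(0)\le\sum_s\ell_s$.*

*(b) $\nabla_yh$ is a nonnegative multiple of $y$, and it vanishes when $\|y\|\le R$. If $x_s=0$ and $w\notin\Gamma_s$, then $\partial h/\partial x_s=0$.*

*(c) If $x_S=0$, then $\|\nabla h(w)\|\ge1/8$.*

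*Proof.* The function $D_s$ is the squared distance to a closed convex set. Thus $\nabla D_s$ is $2$-Lipschitz and has norm at most $2$ on $\Gamma_s$. Each term $x_s(1-D_s)_+^2$ therefore has an $O(1)$-Lipschitz gradient, has absolute value at most $1$, and vanishes with its gradient outside $\Gamma_s$. Disjointness of the gates gives (a).

On $\Gamma_s$, put $\zeta=1+x_s(1-D_s)/2\ge1/2$. Then

$$\nabla_yh=\zeta\,\nabla_y(\rho^2/2),\qquad\frac{\partial h}{\partial x_i}=\zeta(x_i-\ell_i)\quad(i<s),$$

$$\frac{\partial h}{\partial x_s}=-|x_s|-\frac{(1-D_s)^2}8+\frac{x_s^2(1-D_s)}2\le-\frac{|x_s|}2-\frac{(1-D_s)^2}8 .$$

The remaining partial derivatives are $\kappa_i'(x_i)$. Since $\kappa_i'(0)=0$, and $x_i=0$ excludes all gates after $\Gamma_i$, we get (b). On $\Gamma_s$ we also get

$$\|\nabla h\|^2\ge D_s/4+(1-D_s)^4/64\ge1/64 .$$

If $w$ lies in no gate and $x_S=0$, let $s$ be the first index with $x_s\le\ell_s/2$. Then $|\kappa_i'(x_i)|\ge\min\{1,|x_i-\ell_i|\}$ for $i<s$, and $|\kappa_s'(x_s)|\ge\min\{1,|x_s|\}$. Hence $\|\nabla h\|^2\ge\min\{1,D_s\}=1$. ∎

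**The conflicting part.** The oracle will choose a vector $b_k\in\mathbb R^\mu$ for each long stage, and vectors $v_{s,1},\dots,v_{s,T}\in\mathbb R^\mu$ for each short stage. Define

$$B_jw:=\ell\sum_{s\text{ short in epoch }j}\ \sum_{a=1}^T(y_{s,a-1}-y_{s,a})\,v_{s,a}.$$

Within an epoch, the $v_{s,a}$ will be orthogonal with squared norms at most $2$. Hence $\|B_jw\|\le3\ell\|w^{(j)}\|$.

Fix smooth functions $\sigma,\chi:\mathbb R\to[0,1]$ such that:

- $\sigma=0$ on $(-\infty,1/6]$, $\sigma=1$ on $[1/3,\infty)$, and $0\le\sigma'\le8$;
- $\chi=1$ on $(-\infty,2]$ and $\chi=0$ on $[3,\infty)$.

Let $\mathbf 1_k$ consist of $k$ ones followed by zeros. Put

$$\tau_k:=1-\big(1-\sigma(t_k/\ell)\big)\big(1-\sigma(t_{k+1}/\ell)\big),\qquad\chi_k:=\chi\big(\|(t-\ell\mathbf 1_k,\ w^{(j(k))})\|/R\big),$$

$$\phi(w):=\sum_k\tau_kb_k+\sum_k(\tau_k-\tau_{k+1})\,\chi_k\,a_kB_{j(k)}w. \tag{4.3}$$

The components of $\widehat F$ are $h+\phi_i$ and $h-\phi_i$ for $i\le\mu$, together with $m-2\mu$ copies of $h$. A reverse query thus asks for the gradient of $p_0h+\langle q,\phi\rangle$, for some $p_0\in\mathbb R$ and $q\in\mathbb R^\mu$.

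**The oracle.** The method is run on $z\mapsto\widehat F(U^Tz)$, where $U$ has orthonormal columns and $n\ge2\dim w$. Initially all coordinates of $w$, and all $b_k$ and $v_{s,a}$, are *free*.

To *fix* a coordinate means to choose its column of $U$ orthogonal to the earlier columns and to both vectors of every earlier forward query. This is possible while there have been at most $n/4$ forward queries. Thus a queried vector is zero in every coordinate that was free when it was submitted.

The *current stage* is the last stage opened, initially $0$. The *current point* $w$ is the image of the current iterate under $U^T$. At a reverse query with current stage $s$, the oracle does the following.

1. If $w\in\Gamma_{s+1}$, it fixes any free coordinates of $y_s$ and sets any free $v_{s,a}$ to zero. It then *opens* stage $s+1$ at $w$ by fixing $x_{s+1}$. If this is the $k$-th long stage, it sets
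$$\bar w_k:=w,\qquad b_k:=(a_{k-1}-a_k)B_{j(k)}\bar w_k. \tag{4.4}$$
If instead $w\notin\Gamma_{s+1}$ and $s$ is short, it fixes the first free coordinate of $y_s$, if there is one.

2. Let this be the $r$-th reverse query of the now current epoch, counted from the query that opened its first stage. If $r\le\ell T$, the oracle presents $q$ to this epoch's instance of Lemma 2.3 and obtains $v=v_r$. Otherwise $v=0$. If the now current stage $s'$ is short and rule 1 has just fixed $y_{s',a-1}$ with $a\le T$, it sets $v_{s',a}:=v$. Here fixing $y_{s',0}$ means fixing $x_{s'}$.

Every query is answered as if the remaining free parameters and columns were zero. We follow the method for as long as it uses at most $n/4$ forward and $\nu\ell T$ reverse queries. We then fix the remaining coordinates and set the remaining parameters to zero.

The forward answers are correct for this final map. Indeed, consider the subspace on which all currently free coordinates vanish. There a free $v_{s,a}$ is multiplied by $y_{s,a-1}-y_{s,a}=0$, and a free $b_k$ is multiplied by $\tau_k=0$. The same observation shows that (4.4) does not depend on later choices.

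**Lemma 4.3.** *Let $w$ be a current point while the current stage is $s\ge1$, opened at $\bar w$. Let the last opened long stage be the $k$-th one, and put*

$$B=B_{j(k)},\qquad\alpha=a_{k-1}+\sigma(t_k/\ell)(a_k-a_{k-1}).$$

*Then:*

*(a) $\|\phi(w)-\phi(\bar w)\|_\infty\le\ell_s$, and the $x$-part of each $w^{(j)}$ has norm at most $\ell$;*

*(b) the identity $\phi(w)=\phi(\bar w_k)+\alpha B(w-\bar w_k)$ holds in a neighborhood of $w$;*

*(c) $\|\alpha Bw\|_\infty\le2\ell/\theta$ and $\|b_k\|_\infty\le\ell/\theta$;*

*(d) $\|\partial\phi(w)/\partial t_k\|_\infty\le16\theta$.*

*Proof.* (a) Since $\widehat F(w)\preccurlyeq_Q\widehat F(\bar w)$, we have

$$\|\phi(w)-\phi(\bar w)\|_\infty\le h(\bar w)-h(w).$$

Put $W=\sum_{i\le s}\kappa_i(x_i)+\rho^2/2$. At $\bar w$ we have $x_s=0$ and $W=\ell_s-1+D_s/2<\ell_s-1/2$. The coordinates of later stages vanish at both points, so

$$0\le h(\bar w)-h(w)\le\ell_s-\tfrac12-W(w)+\tfrac18 .$$

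This gives the first claim, and also

$$W(w)\le\ell_s\le\ell. \tag{4.5}$$

By (4.2), the $x$-part of $w^{(j)}$ has norm at most $2\sqrt\ell+\sqrt{8\ell}\le\ell$, because $\ell\ge30$.

(b) From (4.2) and (4.5), we get $\|t-\ell\mathbf 1_k\|\le2\ell$ and $\|w^{(j)}\|\le R+2\ell$. Hence $\chi_k=1$ near $w$, and likewise $\chi_{k-1}=1$ if $k>1$.

An opened long stage with $t_i\le\ell/3$ contributes more than $\ell/2$ to $W$. There is therefore at most one such stage. It follows that near $w$,

$$\tau_i=1\ \ (i<k),\qquad\tau_k=\sigma(t_k/\ell),\qquad\tau_i=0\ \ (i>k).$$

Since $a_{k-1}=0$ when $k$ begins an epoch, (4.3) reduces to

$$\phi(w)=\sum_{i<k}b_i+\sigma(t_k/\ell)b_k+\alpha Bw .$$

This also holds at $\bar w_k$, where $t_k=0$. Subtracting and using (4.4) proves (b).

(c) Suppose first that $k$ begins an epoch. Then $B\bar w_k=0$ and $b_k=0$. Adding (a) over this stage and the following short stages gives $\|\alpha Bw\|_\infty\le3\ell$.

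Otherwise the $k$-th long stage is itself the current stage. Put $\beta_k=\|a_{k-1}B\bar w_k\|_\infty$. Parts (a) and (b) give

$$\|\alpha B(w-\bar w_k)\|_\infty\le\ell,\qquad\|\alpha Bw\|_\infty\le\frac{\alpha}{a_{k-1}}\beta_k+\ell. \tag{4.6}$$

At the opening point of the next long stage we always have $t_k>\ell-1$, so $\alpha=a_k$ there. Thus the first $\beta_k$ of an epoch is at most $3\ell$, and $\beta_{k+1}\le(1-\theta)\beta_k+\ell$ within the epoch. By induction, $\beta_k\le\ell/\theta$. Now (4.4) and (4.6) give (c).

(d) By (b),

$$\frac{\partial\phi}{\partial t_k}=\frac{\sigma'(t_k/\ell)}{\ell}(a_k-a_{k-1})B(w-\bar w_k).$$

If $s$ is short, then (4.5) forces $t_k>\ell/3$, so $\sigma'(t_k/\ell)=0$. If $s$ begins an epoch, then $Bw=B\bar w_k=0$.

In the remaining cases it suffices to bound $\|(a_k-a_{k-1})B(w-\bar w_k)\|_\infty$ by $2\theta\ell$. If $a_k=(1-\theta)a_{k-1}$, this follows from $|a_k-a_{k-1}|\le2\theta\alpha$ and (4.6). If $a_k=0$, it follows from $a_{k-1}\le\theta/(6R)$ and $\|B(w-\bar w_k)\|\le12\ell R$. ∎

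**Lemma 4.4.** *All reverse answers are correct for the final map.*

*Proof.* Consider a reverse query after rules 1 and 2 have been applied. The point $w$ lies in no gate of an unopened stage. By Lemma 4.2(b), $\nabla h(w)$ vanishes in all free coordinates.

By Lemma 4.3(b), $J\phi(w)^Tq$ is the sum of $\alpha B^Tq$ and a vector in the fixed coordinate $t_k$. The latter depends on the parameters only through $B(w-\bar w_k)$, which is already determined.

In $B^Tq$, the term indexed by $(s,a)$ has the factor $\langle v_{s,a},q\rangle$. If $v_{s,a}$ is chosen at this query or later, this factor vanishes, by Lemma 2.3(a) or because $v_{s,a}=0$. If it was chosen earlier, then rule 1 has by now fixed both $y_{s,a-1}$ and $y_{s,a}$. So the true answer involves neither free parameters nor free columns. ∎

**Lemma 4.5.** *Stage $S$ is not opened during the first $\nu\ell T$ reverse queries.*

*Proof.* It suffices to show that no epoch opens its second long stage within its first $\ell T$ reverse queries. Suppose that one does. Up to that moment, every vector assigned by rule 2 in this epoch comes from Lemma 2.3.

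Let $s$ be a short stage of this epoch, opened at $\bar w$, and let stage $s+1$ be opened at $w$. Suppose that some coordinate of $y_s$ is still free just before the latter query, and let $y_{s,a}$ be the first one. Then $v_{s,1},\dots,v_{s,a}$ have been assigned by rule 2.

At both points $\alpha=1$, so Lemma 4.3 gives $\|B(w-\bar w)\|_\infty\le2$. All coordinates of stage $s$ vanish at $\bar w$. Reading off the entries $i_r$ of Lemma 2.3(b), we find that at $w$,

$$\ell\,|y_{s,b-1}-y_{s,b}|\le2\qquad(1\le b\le a).$$

Since $y_{s,a}=0$, summation gives $|x_s|\le2T^{3/2}/\ell\le1$. But $w\in\Gamma_{s+1}$ requires $x_s>1$.

Thus at least $T$ reverse queries lie strictly between the two openings. The $\ell$ short stages then need more than $\ell T$ queries in total, which is a contradiction. ∎

**Lemma 4.6.** *There is an absolute constant $L_0$ such that every component $\hat f$ of $\widehat F$ has an $L_0$-Lipschitz gradient. Moreover,*

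$$\hat f(0)-\inf\hat f=O(\nu\ell\ln\ell+\ell^2), \tag{4.7}$$

*and $\|u(w)\|>1/200$ at every current point.*

*Proof.* By Lemma 4.3(c), each component of the first sum in (4.3) has a tridiagonal Hessian in $t$ with entries $O(1/\ell)$. Its absolute value is $O(\nu\ell\ln\ell)$.

If the supports of $\chi_k$ and $\chi_{k'}$ meet, then $\ell\sqrt{|k-k'|}\le6R$. Hence only $O(1)$ terms of the second sum are active at any point. The factor $(\tau_k-\tau_{k+1})\chi_k$ has gradient $O(1/\ell)$ and Hessian $O(1/\ell^2)$. On its support, each component of $B_{j(k)}w$ is $O(\ell^2)$ and has gradient $O(\ell)$. So each component of the second sum has Hessian $O(1)$ and absolute value $O(\ell^2)$. With Lemma 4.2(a), this proves the first two assertions.

For $\widehat F$ we have

$$\psi(w,d)=\langle\nabla h(w),d\rangle+\|J\phi(w)d\|_\infty .$$

By Lemmas 4.5 and 4.2(c), $\|\nabla h(w)\|\ge1/8$ at every current point. Before the first reverse query, $w=0$ and $\phi$ vanishes nearby, so the last assertion is clear.

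Afterwards we use the notation of Lemma 4.3. For $\xi\in\mathbb R^S$, define $Y\xi$ by $(Y\xi)_{s,a}=\xi_s/\sqrt T$ on the short stages of epoch $j(k)$, and by zero elsewhere. Then $B(\xi,Y\xi)=0$ and $\|Y\xi\|\le\|\xi\|$. Lemma 4.3(a) gives $\|Yx\|\le\ell$.

*Case 1: $\|\nabla_yh\|\ge1/32$.* Then $\|y\|>R$. Take $d=(0,Yx-y)/\|y\|$, so that $\|d\|\le2$ and $Bd=-Bw/\|y\|$. Lemmas 4.2(b) and 4.3(b),(c) give

$$\psi(w,d)\le-\frac1{32}\Big(1-\frac\ell R\Big)+\frac{2\ell}{\theta R}\le-\frac1{64}+2\theta=-\frac3{256}.$$

*Case 2: $\|\nabla_yh\|<1/32$.* Then $\|\nabla_xh\|\ge3/32$. Take $\xi=-\nabla_xh/\|\nabla_xh\|$ and $d=(\xi,Y\xi)$, so that $\|d\|\le2$ and $Bd=0$. Lemma 4.3(b),(d) gives

$$\psi(w,d)\le-\frac3{32}+\frac1{32}+16\theta=-\frac1{32}.$$

In both cases Lemma 2.1 yields $\|u(w)\|\ge3/512>1/200$. ∎

*Proof of Theorem 4.1.* Put $\lambda=200L_0\varepsilon/L$, and apply the construction to

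$$F(z)=\frac{L\lambda^2}{L_0}\,\widehat F(U^Tz/\lambda).$$

This rescaling preserves the three operations of Definition 1.2. By Lemma 4.6, Assumption 1 holds, and $\|u\|>\varepsilon$ at all the iterates considered. Assumption 2 holds if the left side of (4.7) is at most $N/(200^2L_0)$. For this it is enough that

$$\nu\ell\ln\ell\le c_1N\qquad\text{and}\qquad\ell^2\le c_1N,$$

with a small absolute constant $c_1>0$. Choose

$$T=\Big\lfloor\frac{c_2M}{\ln^{2/5}(2M)}\Big\rfloor,\qquad\mu=\Big\lfloor\frac{M^{5/2}}2\Big\rfloor,\qquad\nu=\Big\lfloor\frac{c_1N}{\ell\ln\ell}\Big\rfloor,$$

where $c_2>0$ is a sufficiently small absolute constant.

Suppose that $T\ge6$. Since $\ell\le3T^{3/2}$, $M^{5/2}\le m$ and $M^3\le N$, we have $2\le\mu\le m/2$, condition (4.1), $\ell^2\le c_1N$ and $\nu\ge1$. Also $\dim w=O(\nu\ell T)=O(NM)$, so $n\ge2\dim w$ if $c$ is small. The construction covers

$$\nu\ell T\ge\frac{c_1NT}{2\ln\ell}\ge\frac{cNM}{\ln^{7/5}(2M)}$$

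reverse queries, as required.

If $T<6$, then $M$ is bounded by an absolute constant, and a lower bound of order $N$ suffices. Take $\widehat F=(h,\dots,h)$, with $S$ short stages, no long stages and no $y$-coordinates. By Lemma 4.2, each reverse query requires fixing at most one coordinate, $h(0)-\inf h=O(S)$, and $\|\nabla h\|\ge1/8$ until $S$ reverse queries have been made. The same rescaling allows $S=\lfloor c_3N\rfloor$ with an absolute $c_3>0$. This proves the claim for $N\ge N_0$. ∎

Theorems 3.3 and 4.1 together give (1.3).

## 5. Closing Remarks

Under Assumptions 1 and 2, we have determined the dimension-free query complexity of deterministic descent methods up to logarithmic factors. The full Jacobian is not needed in every iteration, even for sufficient descent without line search. On the other hand, no choice of CG parameter, line search or memory within Definition 1.2 can bring the worst-case cost down to that of a weighted sum as $m$ and $N$ grow. The upper bound extends to any ordering cone whose dual has finitely many generators $p_1,\dots,p_m$, by applying it to the functions $\langle p_i,F\rangle$.

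The results count queries only. Algorithm 2 uses $L$ and $\Delta$, stores a reference Jacobian, and solves auxiliary convex problems exactly. We report no numerical experiments and make no claim about its running time. The lower bound uses nonconvex objectives in high dimension, and it does not cover randomized methods or gradients taken at rejected trial points. The complexity of randomized descent methods and the exact logarithmic factors are not settled here.
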